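# Range conditions for unbiased and physical quantum state tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tomography scheme that always returns a valid density matrix cannot be unbiased for every state. We ask on which families of states it can be unbiased, given a fixed number $N$ of copies of a finite-dimensional system. We show that the states must have only finitely many ranges, and that any two intersections of these ranges must share a nonzero vector or be orthogonal. The same is needed merely to broadcast $N$ copies to $N+1$. Conversely, with joint measurements on sufficiently many copies, this condition suffices for every family with finitely many spectra, in particular for every finite family. For compact convex families, the least possible bias is either exponentially small in $N$ or bounded below by a power of $1/N$. A local condition related to steering decides which.

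*Introduction.*—The result of quantum state tomography should ideally be a valid density matrix, and it should be correct on average. Schwemmer *et al.* [1] proved that these demands conflict: no physical reconstruction scheme is unbiased for two distinct nonorthogonal pure states. They noted that the argument extends to pairs of mixed states whose ranges share no vector. The practical importance of this bias has since been debated and studied numerically [2,3]. The argument does not say on which families both demands can be met.

The closest earlier results concern broadcasting, since a physical estimate can be prepared for any number of recipients. From one copy, a family can be broadcast exactly when it commutes [4]. From several copies, noncommuting states can be broadcast too [5]. For sufficiently mixed qubits of known Bloch length, this can be done by measuring six copies and preparing an estimate [6]. Recent work treats the approximate problem: a bias of order $1/N$ is attainable for all states [7], and reproducing an unknown range already accounts for the full cost of cloning mixed states [8]. Classical range-preserving unbiased estimators were studied by Hoeffding [9]. We know of no general criterion for exact quantum reconstruction or broadcasting from $N>1$ copies.

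In this Letter we give a necessary condition for arbitrary families, which strengthens the obstruction of Ref. [1]. We prove that it is sufficient for all families with finitely many spectra, and for mixtures of unambiguously distinguishable states. We then determine which compact convex families allow an exponentially small bias.

*Reconstruction schemes and families of states.*—A *physical scheme* consists of a measurement $\{M_y\}$ on $N$ copies of $\mathbb C^d$ and a density matrix $\hat\varrho_y$ for each outcome. It defines the measure-and-prepare channel $\Lambda(X)=\sum_y\operatorname{tr}(M_yX)\hat\varrho_y$. By Carathéodory's theorem, a bounded number of outcomes suffices to produce any such channel. The scheme is *unbiased on a family* $\mathcal K$ of states if

$$\Lambda(\varrho^{\otimes N})=\varrho\quad\text{for all }\varrho\in\mathcal K. \tag{1}$$

The estimates need not belong to $\mathcal K$. The number $N$ may depend on $\mathcal K$, but not on $\varrho$ or on the data.

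A channel *broadcasts* $\mathcal K$ from $N$ to $M$ copies if, for each $\varrho\in\mathcal K$, it maps $\varrho^{\otimes N}$ to an $M$-party state whose one-party marginals all equal $\varrho$. Given Eq. (1), preparing $\hat\varrho_y^{\otimes M}$ does this for every $M$.

For a subspace $S$, let $P_S$ be its projector, $Q_S=\mathbb 1-P_S$, and $\tau_S=P_S/\dim S$. An operator $X$ is *supported in* $S$ if $X=P_SXP_S$. By *a range* we mean the range of some state in $\mathcal K$. Let $\mathcal L$ consist of $\mathbb C^d$ and all intersections of one or more ranges. Our condition, called (R), has two parts:

**(R1)** There are only finitely many ranges.

**(R2)** If $F,G\in\mathcal L$ and $F\cap G=\{0\}$, then $F\perp G$.

*Three examples.*—Propositions 1 and 2 below show that (R) is the exact criterion whenever $\mathcal K$ has finitely many spectra. We first illustrate what this implies.

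First, the obstruction cannot be detected on pairs. Take $d$ states with ranges

$$|1\rangle^\perp,\ \dots,\ |d-1\rangle^\perp,\quad (|0\rangle+\dots+|d-1\rangle)^\perp .$$

Any $d-1$ of these hyperplanes share a nonzero vector, so every proper subfamily has an unbiased physical scheme. The whole family has none. Indeed, the first $d-1$ ranges meet in the line through $|0\rangle$, which is neither contained in the last range nor orthogonal to it. For $d=2$ this is the obstruction of Ref. [1].

Second, take all four-qubit pure states mixed with white noise to a fidelity of 80%. This family includes the noisy GHZ and W states simulated in Ref. [1]. It has one range and one spectrum, so a single physical scheme is exactly unbiased on all of it. By Lemma 2, ordinary Pauli data suffice once the number of repetitions is large enough.

Third, joint measurements can be indispensable. In $\mathbb C^5$, take orthonormal vectors $e_1,e_2,e_3$ and pairwise nonparallel unit vectors $\psi_1,\psi_2,\psi_3$ orthogonal to them. Let $R_i$ be spanned by $\psi_i$ and the two $e_j$ with $j\ne i$, and put $\varrho_i=\tau_{R_i}$. The pairwise intersections are the lines $\mathbb Ce_i$, and $e_i\perp R_i$, so (R) holds.

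Given $k$, choose the $\psi_i$ so close that the states $\psi_i^{\otimes k}$ have pairwise trace distance at most $1/4$. For any measurement on at most $k$ copies, their three outcome distributions have a common part of mass at least $1/2$. Since $\varrho_i\ge|\psi_i\rangle\langle\psi_i|/3$, those of the $\varrho_i$ have a common part of mass at least $3^{-k}/2$. A nonzero common part therefore survives any fixed number of adaptively chosen measurements of this kind. On that part, an unbiased physical estimate would have to be supported in $R_1\cap R_2\cap R_3=\{0\}$. Thus an unbiased physical scheme exists, but it must measure more than $k$ copies jointly. The mechanism is the state exclusion used by Pusey, Barrett and Rudolph [10].

*Where the bias can vanish.*—Necessity holds for arbitrary families, and it already follows from producing one extra copy.

**Proposition 1.** *If $\mathcal K$ can be broadcast from $N$ to $N+1$ copies, then it satisfies (R). In particular, (R) holds for every family on which a physical scheme is unbiased.*

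*Proof.* Let $\Phi$ be the broadcasting channel and $U$ a Stinespring isometry, with environment $E$. For a state with range $R$, the input has range $R^{\otimes N}$ and the output is supported in $R^{\otimes(N+1)}$. Hence

$$U\,S^{\otimes N}\subseteq S^{\otimes(N+1)}\otimes E \tag{2}$$

for every range $S$. This property passes to intersections, so it holds for all $S\in\mathcal L$.

Let $F,G\in\mathcal L$ be nonzero with $F\cap G=\{0\}$, so that $c=\|P_FP_G\|<1$. Choose unit vectors $u\in F$ and $v\in G$ with $\langle u|v\rangle=c$. By Eq. (2),

$$c^N=\langle Uu^{\otimes N}|Uv^{\otimes N}\rangle\le\|(P_FP_G)^{\otimes(N+1)}\|=c^{N+1}.$$

Thus $c=0$, which is (R2).

Now let $R\not\subseteq S$ be ranges, and let $\varrho\in\mathcal K$ have range $R$. Put $\delta=\operatorname{tr}(\varrho Q_S)>0$ and $\theta=\|Q_SP_R\|$. Measure $\{P_S,Q_S\}$ on each party of $\Phi(\varrho^{\otimes N})$, and let $p$ be the probability that $Q_S$ occurs at least once.

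By Eq. (2), the effect $\Phi^\dagger(P_S^{\otimes(N+1)})$ acts as the identity on $S^{\otimes N}$, so it dominates $P_S^{\otimes N}$. Therefore $p\le1-(1-\delta)^N\le N\delta$.

On the other hand, each party obtains $Q_S$ with probability $\delta$. Two given parties both obtain it with probability at most $\theta^2\delta$, because the output is supported in $R^{\otimes(N+1)}$ and $P_RQ_SP_R\le\theta^2P_R$. Inclusion–exclusion gives

$$p\ge(N+1)\delta-\binom{N+1}{2}\theta^2\delta .$$

Comparing the two bounds yields

$$\|P_R-P_S\|^2\ge\theta^2\ge\frac{2}{N(N+1)}. \tag{3}$$

Of two distinct ranges, at least one is not contained in the other. The range projectors thus form a bounded, uniformly separated set, which proves (R1). ∎

*Unbiased reconstruction with valid states.*—For two large classes of families there is no further obstruction.

**Proposition 2.** *Suppose that either*

*(a) the states in $\mathcal K$ have only finitely many distinct spectra, or*

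*(b) $\mathcal K$ is the convex hull of finitely many states, none of whose ranges lies in the sum of the other ranges.*

*Then the following are equivalent:*

*(i) For some $N$, a physical scheme is unbiased on $\mathcal K$.*

*(ii) For some $N$, $\mathcal K$ can be broadcast from $N$ to $N+1$ copies.*

*(iii) $\mathcal K$ satisfies (R).*

For these families, the ability to produce one extra copy therefore implies the ability to produce arbitrarily many from a fixed, possibly larger, supply.

The main difficulty is that even the least informative data must lead to an estimate supported in the unknown range. The first lemma, proved in SM 1, achieves this with certainty.

**Lemma 1.** *If (R) holds, there is a physical scheme $\Lambda_0$ on some number $n$ of copies that, for every range $R$, maps all states supported in $R^{\otimes n}$ to states supported in $R$.*

The second lemma, proved in SM 2, lets us prescribe the mean of an estimator exactly. Here polynomials are taken in the real coordinates of a Hermitian matrix.

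**Lemma 2.** *Let $V$ be the set of trace-one Hermitian zeros of a nonnegative polynomial $g$, and suppose that $V$ consists of states. Let $G$ be a polynomial map into the Hermitian operators on a subspace $F$. Suppose that $G(\varrho)$ has trace one and is positive definite on $F$ for all $\varrho\in V$. Then some physical scheme has mean $G(\varrho)$ for all $\varrho\in V$. It can use any fixed tomographically complete set of single-copy measurements with finitely many outcomes.*

*Proof of Proposition 2.* It remains to show that (iii) implies (i). We treat case (a) here and case (b) in SM 3.

Let $V\supseteq\mathcal K$ consist of all states whose range and spectrum each occur in $\mathcal K$. It is a finite union of sets given by equations

$$Q_RX=0,\qquad \operatorname{tr}X^j=\sum_i\lambda_i^j\quad(j=1,\dots,d),$$

where the spectrum $(\lambda_i)$ has $\dim R$ nonzero entries. Taking a product of sums of squares shows that $V$ has the form required by Lemma 2.

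Choose a univariate polynomial $h$ that vanishes at zero and equals one at all nonzero eigenvalues occurring in $V$. On $V$, the polynomial map $\varrho\mapsto(h(\varrho),\operatorname{tr}\varrho^2,\dots,\operatorname{tr}\varrho^d)$ takes finitely many values and determines the range and spectrum. By interpolation, every function of the range and spectrum agrees on $V$ with a polynomial.

We next build tests for the range. Let $R\not\subseteq S$ be ranges and $r=\dim R$. Choose a linear map $T:\mathbb C^d\to R$ that is the identity on $R$ and sends $S$ into $R\cap S$. Let $|s\rangle$ be the unit antisymmetric vector in $R^{\otimes r}$. The effect

$$\|T\|^{-2r}\,(T^\dagger)^{\otimes r}|s\rangle\langle s|\,T^{\otimes r}$$

has probability $\|T\|^{-2r}\det_R(T\varrho T^\dagger)$. This vanishes if $\varrho$ has range $S$. If $\varrho$ has range $R$, it is positive and depends only on the spectrum.

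For each range $R$, run these tests for all ranges $S\not\supseteq R$, on separate copies, and repeat $k$ times. Call $R$ *confirmed* if all its tests pass in at least one repetition. Only subspaces of the true range can be confirmed. The true range is confirmed with a probability $q(\varrho)$ that depends only on the range and spectrum and tends to one as $k$ grows. Fix $k$ so that $1-q(\varrho)<\lambda$ on $V$, where $\lambda$ is the smallest nonzero eigenvalue occurring in $V$.

Consider the following preliminary scheme. Select a confirmed range $F$ of largest dimension, breaking ties by a fixed rule, and output $\tau_F$. If no range is confirmed, apply $\Lambda_0$ to fresh copies. Every output is supported in the true range $R$.

Let $a(\varrho)$ be the contribution to the mean from runs in which $R$ is not confirmed. It has trace $1-q(\varrho)$, so

$$0\le a(\varrho)\le[1-q(\varrho)]P_R .$$

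Among states with a given range, $a$ is a polynomial in $\varrho$. For each range $F$, define on $V$

$$G_F(\varrho)=\begin{cases}[\varrho-a(\varrho)]/q(\varrho)&\text{if $\varrho$ has range }F,\\ \tau_F&\text{otherwise.}\end{cases}$$

By the interpolation above, $G_F$ is the restriction of a polynomial map into operators on $F$. Its values have trace one. They are positive definite on $F$ because $\varrho\ge\lambda P_F$ in the first case.

Finally, whenever a confirmed range $F$ is selected, replace the output $\tau_F$ by the estimate of Lemma 2 for $G_F$, obtained from fresh copies. The runs in which the true range $R$ is not confirmed still contribute $a(\varrho)$. In all other runs $F=R$. The mean is therefore $a(\varrho)+q(\varrho)G_R(\varrho)=\varrho$. ∎

Case (b) settles every noise model $p\varrho+(1-p)\varrho'$ with known $\varrho\ne\varrho'$ and unknown $p$ in a nontrivial interval. Equation (1) is polynomial in $p$, so it extends to the longest segment of states on that line. Neither endpoint's range contains the other's, since otherwise the segment could be prolonged. Hence an unbiased physical scheme exists exactly when these two ranges share a nonzero vector or are orthogonal.

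*Convex families.*—For general convex families the ranges no longer decide the question. Define the least possible bias by

$$b_N(\mathcal K)=\inf_\Lambda\ \sup_{\varrho\in\mathcal K}\|\Lambda(\varrho^{\otimes N})-\varrho\|_1 ,$$

where $\Lambda$ runs over physical schemes on $N$ copies. We say that $\mathcal K$ has a *local model* at $\varrho_0\in\mathcal K$ if there are finitely many operators $E_j,B_j\ge0$ on $\mathbb C^d$ such that, for all $\varrho\in\mathcal K$,

$$\varrho-\sum_j\operatorname{tr}(E_j\varrho)B_j\quad\text{is supported in the range of }\varrho_0. \tag{4}$$

In words, the part of $\varrho$ outside that range can be recovered from one copy with positive reconstruction operators. If $Q$ projects onto the kernel of $\varrho_0$, Eq. (4) implies the weaker identity

$$Q\varrho Q=\sum_j\operatorname{tr}(E_j\varrho)\,QB_jQ\quad\text{for all }\varrho\in\mathcal K. \tag{5}$$

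**Proposition 3.** *Let $\mathcal K$ be compact and convex. The positive constants below depend on $\mathcal K$.*

*(a) If $\mathcal K$ has a local model at each of its points, then $b_N\le Ce^{-cN}$. Two stages of single-copy measurements suffice.*

*(b) Otherwise, $N^{-k}\le b_N\le d^2/N$ for some $k$ and all large $N$.*

*(c) If at some point even Eq. (5) has no solution with $E_j,B_j\ge0$, then $b_N=\Theta(1/N)$.*

The proof is in SM 4. There we also show that if $\mathcal K$ consists of all states in an affine subspace, case (a) forces it to be a polytope. The Choi states of all channels with given input dimension and output dimension at least two, for example, fall under case (b).

Even for polytopes both behaviors occur. On $\mathbb C\oplus\mathbb C^4\oplus\mathbb C^2$, fix $0\le\eta<1/\sqrt2$ and let $\mathcal K_\eta$ consist of the states

$$(1-t)\ \oplus\ \frac t6\operatorname{diag}(1+x_1,1-x_1,1+x_2,1-x_2)\ \oplus\ \frac t6\big[\mathbb 1+\eta(x_1\sigma_x+x_2\sigma_z)\big],$$

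with $t\in[0,1]$ and $x_1,x_2\in[-1,1]$. Their ranges are coordinate subspaces and do not depend on $\eta$, so (R) always holds. Nevertheless, for large $N$,

$$b_N(\mathcal K_\eta)=\begin{cases}0&\text{if }\eta<1/2,\\ \Theta(1/N)&\text{if }\eta>1/2.\end{cases} \tag{6}$$

For $\eta<1/2$, the family lies in the convex hull of $1\oplus0\oplus0$ and the four states

$$0\oplus\tfrac23|j\rangle\langle j|\oplus\tfrac16(\mathbb 1+2\eta s_j),\qquad (s_1,\dots,s_4)=(\sigma_x,-\sigma_x,\sigma_z,-\sigma_z).$$

The weights are $1-t$ and $t(1\pm x_i)/4$. These five states also have coordinate subspaces as ranges, and Proposition 2(b) applies to their convex hull.

For the other case, suppose that Eq. (5) holds at $\varrho_0=1\oplus0\oplus0$. Its qubit block at $t=1$ gives

$$\mathbb 1+\eta(x_1\sigma_x+x_2\sigma_z)=\sum_j(a_j+u_jx_1+v_jx_2)\beta_j ,$$

with $\beta_j\ge0$. The coefficients are nonnegative on the square, so $|u_j|+|v_j|\le a_j$. Consequently

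$$4\eta=\sum_j\big[u_j\operatorname{tr}(\beta_j\sigma_x)+v_j\operatorname{tr}(\beta_j\sigma_z)\big]\le\sum_ja_j\operatorname{tr}\beta_j=2 .$$

For $\eta>1/2$ this is impossible, and Proposition 3(c) gives Eq. (6). The last estimate is the familiar two-setting steering inequality [11]: at $\eta=1/2$, the qubit states at the corners have Bloch length $1/\sqrt2$.

*Conclusion.*—A physical scheme can be unbiased only on states whose ranges satisfy (R). For families with finitely many spectra this is the only restriction. It takes the place of commutativity in the no-broadcasting theorem when the number of input copies may be chosen freely. For compact convex families, the existence of local models separates exponentially small bias from power-law bias.

Our exact schemes may need very many copies, and Eq. (3) shows that no bound in terms of $d$ alone is possible in general. Equation (6) shows that Proposition 2 does not extend to all families. We leave open the criterion for exactly vanishing bias on general convex families, and the exponent in Proposition 3(b) when (c) does not apply.

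## Supplemental Material

### SM 1: An estimate that never leaves the range

We prove Lemma 1. We first decompose the identity into Hermitian operators with the required kernels. We then make them positive by adding copies, in the spirit of Quillen's positivity theorem [12].

For nonzero $F\in\mathcal L$, call an operator $M$ on $m$ copies *$F$-admissible* if

$$MP_R^{\otimes m}=P_R^{\otimes m}M=0\quad\text{for every range }R\not\supseteq F .$$

Admissibility is preserved by linear combinations, adjoints, permutations of the copies, and tensor products with arbitrary operators. It suffices to find a measurement $\{M_F\}$ in which each $M_F$ is $F$-admissible. Outcome $F$ then occurs only if the true range contains $F$, and we may output $\tau_F$.

Consider the polynomials $X\mapsto\operatorname{tr}(MX^{\otimes m})$ in the entries of a *complex* $d\times d$ matrix $X$, with $M$ being $F$-admissible and $m\ge1$. They span a homogeneous ideal $J_F$. We claim that $\operatorname{tr}X$ vanishes at every common zero of all the $J_F$.

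Suppose $\operatorname{tr}X\ne0$. Let $F_1$ and $F_2$ be the smallest members of $\mathcal L$ containing the column spaces of $X$ and $X^\dagger$, respectively. Since $X=P_{F_1}XP_{F_2}$ has nonzero trace, $F_1$ and $F_2$ are not orthogonal. By (R2), $F=F_1\cap F_2$ is nonzero.

A range $R\not\supseteq F$ contains neither column space, so $Q_RX\ne0$ and $XQ_R\ne0$. Choose matrices $A_R,B_R$ with $\operatorname{tr}(A_RQ_RX)\ne0$ and $\operatorname{tr}(Q_RB_RX)\ne0$. By (R1), the product

$$M=\mathbb 1\otimes\bigotimes_{R\not\supseteq F}(A_RQ_R\otimes Q_RB_R)$$

is finite. It is $F$-admissible, and its polynomial does not vanish at $X$. This proves the claim.

Hilbert's Nullstellensatz now gives $(\operatorname{tr}X)^m\in\sum_FJ_F$ for some $m$. Taking the parts of degree $m$, we find $F$-admissible operators $W_F$ with

$$(\operatorname{tr}X)^m=\sum_F\operatorname{tr}(W_FX^{\otimes m}).$$

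Average each $W_F$ over permutations of the copies. The matrices $X^{\otimes m}$ span the permutation-invariant operators, so $\sum_FW_F=\mathbb 1$. Taking Hermitian parts, we may assume $W_F=W_F^\dagger$.

To obtain positive operators, put

$$C=\Big\|\sum_F|W_F|\Big\|,\qquad Y_F=|W_F|/C,\qquad Z=\mathbb 1-\sum_FY_F .$$

Each $Y_F$ is positive and $F$-admissible. Since $\sum_F|W_F|\ge\mathbb 1$, we have $0\le Z\le(1-1/C)\mathbb 1$. On $k+1$ blocks of $m$ copies, define

$$\widetilde M_F=\sum_{j=0}^{k-1}Z^{\otimes j}\otimes Y_F\otimes\mathbb 1^{\otimes(k-j)}+Z^{\otimes k}\otimes W_F .$$

These operators are $F$-admissible, and their sum over $F$ telescopes to the identity. Keeping only the first and last terms gives

$$\widetilde M_F\ge Y_F\otimes\mathbb 1^{\otimes k}-C\|Z\|^k\,\mathbb 1^{\otimes k}\otimes Y_F .$$

Let $M_F$ be the average of $\widetilde M_F$ over permutations of the blocks. The two tensor products on the right have the same positive average. Hence $M_F\ge0$ for any $k\ge1$ with $C\|Z\|^k\le1$. ∎

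### SM 2: Estimators with a prescribed mean

We prove Lemma 2 using a U-statistic [13]. Gaining positivity from a larger sample is also a standard device for Bernoulli factories [14].

Adding $(1-\operatorname{tr}G)\tau_F$ to $G$, we may assume $\operatorname{tr}G\equiv1$. Call one shot of every measurement setting a *round*. Linear inversion of round $i$ gives a Hermitian matrix $A_i$ with mean $\varrho$. We may take $\operatorname{tr}A_i=1$, by adding $(1-\operatorname{tr}A_i)\mathbb 1/d$ if necessary. Let $\Delta$ be the convex hull of the finitely many possible values of $A_i$.

Rescale $g$ so that $g\le1$ on $\Delta$, and put

$$G_k=(1-g)^kG+\big[1-(1-g)^k\big]\tau_F .$$

Then $G_k=G$ on $V$. At points of $\Delta$ where $G$ is positive definite, so is $G_k$. The remaining points form a compact set on which $g>0$, and there $G_k\to\tau_F$ uniformly. We can therefore fix $k$ and $\gamma>0$ with $G_k\ge\gamma P_F$ on $\Delta$.

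Homogenize $G_k$ using powers of $\operatorname{tr}X$. This gives a symmetric $\ell$-linear map $H$ with $H(X,\dots,X)=G_k(X)$ whenever $\operatorname{tr}X=1$. By polarization, $\operatorname{tr}H(X_1,\dots,X_\ell)=\prod_i\operatorname{tr}X_i$.

From $n$ rounds, let $\hat\varrho$ be the average of $H(A_{i_1},\dots,A_{i_\ell})$ over all tuples of *distinct* indices. It has trace one and, by independence, mean $G_k(\varrho)$. The average over *all* tuples is $G_k(\bar A)$, where $\bar A=\frac1n\sum_iA_i\in\Delta$. At most a fraction $\ell^2/n$ of the tuples has a repeated index. Thus $\hat\varrho=G_k(\bar A)+O(1/n)$ uniformly in the data. Since $\hat\varrho$ is supported in $F$, it is positive for every data set once $n$ is large. ∎

In the full-rank case with $G(X)=X$, the polynomial $g$ vanishes to second order on $V$. The estimate then differs from ordinary linear inversion by $O(1/n+\|\bar A-\varrho\|^2)$, so both have the same mean squared error to leading order.

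### SM 3: Mixtures of unambiguously distinguishable states

We prove that (R) suffices in case (b) of Proposition 2. Write $\varrho=\sum_jx_j\varrho_j$, where $\varrho_j$ has range $R_j$. The hypothesis is the condition for unambiguous discrimination [15]. It lets us choose vectors $v_j$, orthogonal to all $R_i$ with $i\ne j$, such that

$$\langle v_j|\varrho_j|v_j\rangle=\kappa,\qquad\sum_j|v_j\rangle\langle v_j|\le\mathbb 1$$

for a common $\kappa>0$. The corresponding measurement gives outcome $j$ with probability $\kappa x_j$ and is otherwise inconclusive.

Take $\Lambda_0$ and $n$ from Lemma 1, and apply this measurement to $k$ copies. The probability $\varepsilon$ of fewer than $n$ conclusive outcomes is independent of $\varrho$ and tends to zero as $k$ grows. If that event occurs, apply $\Lambda_0$ to fresh copies. Otherwise, let $j_1,\dots,j_n$ be the first $n$ conclusive outcomes. They are independent with distribution $x$. Output

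$$\hat\varrho=\frac1{1-\varepsilon}\Big[\frac1n\sum_{i=1}^n\varrho_{j_i}-\varepsilon\,\Lambda_0(\varrho_{j_1}\otimes\dots\otimes\varrho_{j_n})\Big].$$

The first term in brackets is a state of $\mathcal K$ with range $\sum_iR_{j_i}$. By Lemma 1, the second term is supported in that range. There are finitely many tuples, so for small $\varepsilon$ all these outputs are density matrices. The overall mean is

$$\varrho-\varepsilon\Lambda_0(\varrho^{\otimes n})+\varepsilon\Lambda_0(\varrho^{\otimes n})=\varrho .\qquad∎$$

### SM 4: Exponential versus power-law bias

We prove Proposition 3. Throughout, $R$ is the range of $\varrho_0$, $P=P_R$, and $Q=Q_R$.

*Part (a).* Evaluating Eq. (5) at $\varrho_0$ shows that $B_j$ is supported in $R$ whenever $\operatorname{tr}(E_j\varrho_0)>0$. Such terms can be dropped from Eq. (4). After rescaling, we may also assume $\sum_jE_j\le\mathbb 1$. Define the linear map $D(X)=P[X-\sum_j\operatorname{tr}(E_jX)B_j]P$. On $\mathcal K$ we then have

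$$\varrho=\sum_j\operatorname{tr}(E_j\varrho)B_j+D(\varrho),\qquad\operatorname{tr}(E_j\varrho_0)=0,\qquad D(\varrho_0)=\varrho_0. \tag{7}$$

Choose $r,\gamma>0$ such that $D(\varrho)\ge\gamma P$ within distance $2r$ of $\varrho_0$.

Use a third of the copies to measure the frequencies $f_j$ of the effects $E_j$. Use another third to obtain a linear inversion estimate $\bar A$. Put

$$Y'=\sum_jf_jB_j+D(\bar A),\qquad Y=Y'+(1-\operatorname{tr}Y')\tau_R .$$

The matrix $Y$ has trace one, is bounded uniformly in $N$, and is unbiased on all of $\mathcal K$. Its part $\sum_jf_jB_j$ is always positive. The remainder is supported in $R$ and has mean $D(\varrho)$. By Hoeffding's inequality, $Y\ge0$ except with exponentially small probability, uniformly for $\varrho$ within distance $2r$ of $\varrho_0$.

Cover $\mathcal K$ by finitely many of these balls of radius $r=r(\varrho_0)$. Before the measurements above, use the remaining third of the copies for a linear inversion estimate, and choose a ball containing the point of $\mathcal K$ nearest to it. The true state lies in the doubled ball except with exponentially small probability. Compute $Y$ for the chosen center. Whichever center is chosen, $Y$ is exactly unbiased. Replacing it by $\mathbb 1/d$ whenever it is unphysical changes the mean by at most $Ce^{-cN}$. This proves (a).

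Suppose in addition that $\mathcal K$ contains all states in its affine hull. Equation (7) holds on that hull by linearity. Near $\varrho_0$, a matrix $X$ in the hull is therefore positive exactly when all $\operatorname{tr}(E_jX)\ge0$. These inequalities define a cone with apex $\varrho_0$, so a neighborhood of $\varrho_0$ contains no other extreme point. By compactness, $\mathcal K$ is a polytope.

*Part (b).* The upper bound is due to Ref. [7]. Its Theorem 1.3 gives an unbiased estimator which, by construction, differs from Keyl's physical estimate by at most $d^2/N$ in trace norm for every outcome.

For the lower bound, suppose there is no local model at $\varrho_0$. Let $\Lambda$ be a scheme on $N\ge2$ copies with worst-case bias $b\le2$. We may assume that it is invariant under permutations of the copies. Then

$$\Lambda_1(X)=\Lambda(X\otimes\varrho_0^{\otimes(N-1)})$$

is a single-copy measure-and-prepare channel. For $\varrho\in\mathcal K$, let $\mu(t)$ be the mean estimate at the state $\varrho_0+t(\varrho-\varrho_0)$. We have $\mu'(0)=N[\Lambda_1(\varrho)-\mu(0)]$ and $\|\mu''(t)\|_1\le4N^2$ on $[0,1]$. Taylor's formula gives

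$$\|\mu'(0)-(\varrho-\varrho_0)\|_1\le\inf_{0<t\le1}\Big(\frac{2b}t+2N^2t\Big)=4N\sqrt b .$$

Put $\pi(X)=X-PXP$. This map at most doubles the trace norm, and $\pi(\varrho_0)=0$. Hence

$$\|\pi[N\Lambda_1(\varrho)-\varrho]\|_1\le8N\sqrt b+2Nb\le11N\sqrt b . \tag{8}$$

Choose finitely many $\varrho_i\in\mathcal K$ with the same linear span as $\mathcal K$. For real $z>0$, define

$$w(z)=\min_\Gamma\max_i\|\pi[z\Gamma(\varrho_i)-\varrho_i]\|_1 ,$$

where $\Gamma$ runs over single-copy measure-and-prepare channels. These form a compact set, and a zero of $w$ would give a local model. Thus $w(z)>0$.

Since boundedly many outcomes suffice, this set of channels is semialgebraic. By the Tarski–Seidenberg theorem, so is the function $1/w$. A semialgebraic function on a half-line is bounded by a power of its argument near infinity [16]. Therefore $w(N)\ge N^{-p}$ for some $p$ and all large $N$. Equation (8) gives $b\ge N^{-2p-2}/121$, which proves (b).

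*Part (c).* Keep this notation and suppose $b\le1/N$. The operators $W_j=Q\Lambda(\varrho^{\otimes j}\otimes\varrho_0^{\otimes(N-j)})Q$ are positive. For $0\le u\le1/N$, the bias bound at the state $(\varrho_0+u\varrho)/(1+u)$ gives

$$\Big\|\sum_{j=0}^N\binom Nj u^jW_j-u(1+u)^{N-1}Q\varrho Q\Big\|_1\le eb .$$

At $u=1/N$ the sum has trace at most $2e/N$. At $u=s/N$ with $0<s\le1$, its terms with $j\ge2$ therefore have total trace at most $2es^2/N$. Moreover, $\|W_0\|_1\le b$ and $(1+s/N)^{N-1}\le1+2s$. Isolating the term $j=1$ yields

$$\|NQ\Lambda_1(\varrho)Q-Q\varrho Q\|_1\le\frac{4Nb}s+8s .$$

Suppose that $Nb_N\to0$ along a subsequence. Letting $s$ tend to zero slowly enough, we obtain maps $\Psi_N(X)=NQ\Lambda_1(P_SXP_S)Q$ with $\Psi_N(\varrho)\to Q\varrho Q$ on $\mathcal K$. Here $S$ is the sum of all ranges.

By convexity, some state of $\mathcal K$ has range $S$. Convergence at that state bounds $\operatorname{tr}\Psi_N(\mathbb 1)$, so the Choi operators of the $\Psi_N$ are bounded. They are separable, and the separable cone is closed. A limit point therefore has the form $X\mapsto\sum_j\operatorname{tr}(E_jX)B_j$ with $E_j,B_j\ge0$, and it solves Eq. (5). This contradicts the hypothesis. Hence $\liminf_N Nb_N>0$, and the upper bound in (b) completes the proof. ∎
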